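# Approximate Counting in Real Arithmetic Reduces to SMT at the Same Level, from Three Quantifier Blocks On

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chistikov, Dimitrova and Majumdar reduced approximate model counting (#SMT) to SMT for bounded integer arithmetic and, with additive error, for existential linear real arithmetic. We give a reduction with multiplicative error for nonlinear real arithmetic with alternating quantifiers. For every fixed $k$, the volume of a bounded set defined by a $\Sigma_k$ formula can be approximated within a factor $1+\varepsilon$ in randomized polynomial time, using an oracle for $\Sigma_{\max(k,3)}$ sentences over the reals. The volume may be doubly exponentially small and is returned in floating point. For $k\ge3$ the oracle is optimal, and approximate counting is equivalent to satisfiability. The same upper bound holds for the $d$-dimensional measure of bounded sets of dimension at most $d$. We apply the result to loop-free probabilistic programs with a fixed number of rounds of angelic and demonic choice.

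**Keywords:** #SMT · model counting · real arithmetic · quantifier alternation · volume computation · probabilistic programming

## 1 Introduction

Many quantitative questions in verification ask for the measure of the set of models of a formula. Chistikov, Dimitrova and Majumdar [6] call this problem #SMT. They showed that an SMT solver suffices to approximate it in two theories. For bounded integer arithmetic their error is multiplicative. For real arithmetic their theorem has three restrictions: the constraints are linear, the quantifiers are existential, and the error is a fraction of the volume of a bounding box.

We lift all three restrictions, using a nonlinear oracle. For formulas with a fixed number $k$ of quantifier blocks and bounded free variables, we obtain a multiplicative approximation in randomized polynomial time. The queries have $\max(k,3)$ blocks. Thus, for every $k\ge3$, approximate #SMT reduces to SMT *for the same fragment*. No weaker oracle is possible, because such an approximation decides satisfiability. For $k=1,2$ our queries still have three blocks.

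The difficulty comes from multiplication. In existential linear arithmetic a positive volume is at least singly exponentially small, so a finer grid is enough to detect it. A polynomial formula can define exponentially many curved pieces, each doubly exponentially thin. A grid whose points have polynomially many bits may miss all of them.

### Techniques

We measure each coordinate from the nearest of a set of *centres*, which depends on the earlier coordinates, and write the distance in floating point. This gives a discrete counting problem, to which hashing [22, 10] applies. Two things must be proved.

First, suitable centres have a short *existential* definition, whatever the fixed number of alternations in the input. This is why the level of the oracle does not rise. We enclose the boundary of the set in an existentially defined complex hypersurface. We then show that the volume of the slices can concentrate only near its approximate critical values. The quantitative step uses Simpson's estimate for variations of Hodge structure [21], with the constant of Sabbah and Schnell [18].

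Second, the centres need short canonical names, although they may be doubly exponentially close together. We obtain these by boosting. Checking a name takes three quantifier blocks, and no other step requires a third block.

### Counting in real arithmetic

Koiran [12] and Karpinski and Macintyre [11] approximate volumes of definable sets with additive error. Bringmann and Friedrich [4] obtain multiplicative error for explicitly listed unions of bodies. Shaw, Sarkar and Meel [20] obtain it for quantifier-free linear formulas, after a decomposition into possibly exponentially many polytopes. Lairez, Mezzarobba and Safey El Din [14] compute semialgebraic volumes to high precision from differential equations; see also [17]. Meiburg [15] places exact counting of finite semialgebraic sets in the counting hierarchy. None of these results gives a polynomial-time reduction from multiplicative approximation of nonlinear volumes to the corresponding decision problem.

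### Related work

The closest work is [6], whose framework we use. Several ideas in the proof come from elsewhere.

- Slice volumes are treated as periods, analytic between critical values, in [14].
- Our approximate critical values resemble those of Kurdyka, Orro and Simon [13].
- Our minimax normal form is a parametric variant of the bounded normal forms of Schaefer and Štefankovič [19].
- Our description of its gradients is an algebraic form of the conservative fields and parametric optimality formula of Bolte and Pauwels [3, 16].
- The naming procedure adapts boosting [9], the majority-certificates lemma of Aaronson and Drucker [1], and learning with an oracle for sampling [5].

### Contributions

For fixed $k$ and bounded free variables:

1. We approximate the model count of a $\Sigma_k$ formula with multiplicative error, using a $\Sigma_{\max(k,3)}$ oracle (Theorem 1). This oracle is optimal for $k\ge3$ (Corollary 1).
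2. We extend the result to the $d$-dimensional measure of sets of dimension at most $d$ (Theorem 2).
3. We estimate values of loop-free programs with $k$ rounds of choice, whenever the conditioning event has positive probability (Theorem 3).

## 2 The #SMT Problem for Real Arithmetic

### Preliminaries: formulas and oracles

A *$\Sigma_k$ formula* is a prenex formula over $(\mathbb R,+,\cdot,<)$ with $k$ alternating quantifier blocks, the first existential. Blocks may be empty and may contain any number of variables. Polynomials have integer coefficients and may be given by arithmetic circuits. Gates can be replaced by variables in the innermost block, so circuits do not affect the level.

A *$\Sigma_k$ oracle* decides the truth of $\Sigma_k$ sentences. This is the standard complete problem for the class $\Sigma_k\mathbb R$ [19]. Our algorithms are Turing machines and receive only yes/no answers.

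### Model counts

Each free variable of an input formula $\varphi$ comes with rational bounds. It is declared either real, with Lebesgue measure, or integer, with counting measure. Following [6], the *model count* $\mathsf{mc}(\varphi)$ is the product measure of the set $[\![\varphi]\!]$ of models. Quantified real variables need no bounds. Bounded quantified integers can be written in binary using the equation $b(b-1)=0$.

**Example 1.** Repeated squaring defines $\lambda=2^{-2^m}$ with $O(m)$ operations. The formula $x^2\le y\le x^2+\lambda$, with $x\in[0,1]$ and $y\in[0,2]$, has model count $\lambda$. ∎

Accordingly, estimates are returned as $v=a\cdot2^e$, with the integers $a$ and $e$ in binary.

### Approximate model counting

Write $k^*=\max(k,3)$.

**Theorem 1.** *Fix $k\ge1$. There is a randomized algorithm with a $\Sigma_{k^*}$ oracle that takes a $\Sigma_k$ formula $\varphi$ with bounded free variables and a rational $\varepsilon\in(0,1]$, runs in time polynomial in the input size and $1/\varepsilon$, and returns $v$ with*
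$$\Pr\big[(1+\varepsilon)^{-1}\mathsf{mc}(\varphi)\le v\le(1+\varepsilon)\,\mathsf{mc}(\varphi)\big]\ge 3/4 .$$

The degree of the polynomial depends on $k$. Taking medians reduces the failure probability as usual.

**Corollary 1.** *For fixed $k\ge3$, this approximation problem and the decision problem for $\Sigma_k$ sentences are equivalent under randomized polynomial-time Turing reductions.*

*Proof.* One direction is Theorem 1. Conversely, for a sentence $\psi$, the formula $\psi\wedge 0\le x\le1$ has model count 1 if $\psi$ is true and 0 otherwise. ∎

*Lower-dimensional sets.* Equations usually define sets of volume zero. The natural count is then the $d$-dimensional Hausdorff measure $\mathcal H^d$, which is cardinality for $d=0$ and length for $d=1$.

**Theorem 2.** *Theorem 1 also holds with $\mathcal H^d([\![\varphi]\!])$ in place of $\mathsf{mc}(\varphi)$. Here the $n$ free variables are real and bounded, $d\in\{0,\dots,n\}$ is part of the input, and $[\![\varphi]\!]$ is promised to have dimension at most $d$.*

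## 3 Proof Techniques

This section proves both theorems from Lemma 1 and Proposition 1, whose proofs are in the Appendix.

Replace each free integer variable $z$ by a real variable $x$ with $z\le x<z+1$, quantify $z$ existentially, and rescale. The task is now to approximate the volume of a set $S\subseteq[0,1]^n$ defined by a $\Sigma_k$ formula $\varphi$.

Let "poly" denote a polynomial in $|\varphi|+\lceil\log(1/\varepsilon)\rceil$ that depends only on $k$. We use four terms.

- A quantity is *moderate* if it is at most $2^{\mathrm{poly}}$.
- A *threshold* is a number $2^{-2^{\mathrm{poly}}}$. It can be defined by repeated squaring.
- A formula is *tame* if it has $O_k(1)$ quantifier blocks and poly many variables, and its polynomials are moderate in number, degree and coefficient bit size. The set it defines is also called tame.
- A formula is *short* if it has $O_k(1)$ blocks and can be constructed in time poly.

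Short formulas are tame. Other tame formulas occur only in the analysis. All bounds below are fixed functions of the input size, so the algorithm knows them.

**Lemma 1.**

(a) *A tame set meets every axis-parallel line in a moderate number of intervals, counting points as intervals.*

(b) *Let $\Theta(x,\eta)$ be tame. Suppose that, for almost every $x\in[0,1]^m$, it holds for all sufficiently small $\eta>0$. For every threshold $\delta$ there are a threshold $\eta_0$ and a set of volume at most $\delta$ outside which $\Theta(x,\eta)$ holds for all $\eta\in(0,\eta_0]$. For $m=0$ there is no exception.*

(c) *A bounded tame set has volume zero or at least a threshold.*

(d) *Suppose a semialgebraic set $Y\subseteq[0,1)^n$ meets every axis-parallel line in at most $K_1$ intervals. For every $\zeta\in[0,1)^n$, the fraction of $y\in\{0,\dots,N-1\}^n$ with $(y+\zeta)/N\in Y$ is within $nK_1/N$ of $\operatorname{vol}Y$.*

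The geometric core of the proof is the following statement. We write $x_{<i}=(x_1,\dots,x_{i-1})$.

**Proposition 1 (centres).** *Given $\varphi$ and a threshold $\delta$, one can compute in polynomial time a threshold $\rho$, moderate integers $K_0,K$, and existential formulas defining compact sets*
$$\{0,1\}\subseteq C_i(a)\subseteq[0,1],\qquad a\in[0,1]^{i-1},\quad 1\le i\le n,$$
*with the following property. Put $r_i(x)=\operatorname{dist}(x_i,C_i(x_{<i}))$. If $\operatorname{vol}S>\delta$, then every $x\in S$ outside a set of volume at most $10n\delta$ satisfies:*

- (C1) *each $C_i(x_{<i})$ lies within distance $\rho$ of a set of $K_0$ points;*
- (C2) *$r_i(x)\ge16\rho$ for each $i$;*
- (C3) *$r_1(x)\cdots r_n(x)\le K\operatorname{vol}S$.*

Put $\varepsilon'=\varepsilon/2000$. By Lemma 1(c) we can choose $\delta$ so that $10n\delta\le\varepsilon'\operatorname{vol}S$ whenever $\operatorname{vol}S>0$.

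### 3.1 Naming the centres

Fix $i$ and $a$, write $C=C_i(a)$, and let
$$A=\{c\in C: C\cap(c,c+16\rho)=\emptyset\}.$$
The points of $A$ are at least $16\rho$ apart, so $A$ is finite.

Let $\mathcal I$ consist of the intervals $[-(l+1)h,-lh]$, where $h\in[\rho,1]$ is a power of two and $l\in\{0,\dots,5K_0\}$. Its size is moderate. The *profile* of $c$ is the function $p_c:\mathcal I\to\{0,1\}$ with $p_c(I)=1$ exactly when $C$ meets $c+I$. This condition is a short existential formula in $a$, $c$ and the binary index of $I$.

**Lemma 2.** *If $C$ satisfies* (C1)*, then $|A|\le K_0$ and distinct points of $A$ have distinct profiles.*

*Proof.* By (C1), $C$ does not contain $K_0+1$ points at mutual distances greater than $2\rho$. This gives the first claim.

Suppose that $c<c'$ in $A$ have equal profiles. Put $\Delta=c'-c$, and choose a power of two $h$ with $\Delta/4<h\le\Delta/2$. Then $h>4\rho$. Start from $y_0=c'$. Suppose that $y_j\in C$ and $0\le c'-y_j\le5jh$, where $j<K_0$. Then $y_j\in c'+I$ for some $I\in\mathcal I$ of length $h$. Hence there is $y_{j+1}\in C\cap(c+I)$, and
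$$h\le\Delta-h\le y_j-y_{j+1}\le\Delta+h\le5h.$$
The points $y_0,\dots,y_{K_0}$ contradict (C1). ∎

Profiles are exponentially long. The following procedure compresses them. Put $m=6\lceil\log_2|\mathcal I|\rceil+1$ and $q=\lceil8\ln(K_0mn/\varepsilon')\rceil$.

> **Procedure Name$(a,c)$**, for $c\in A$. For $l=1,\dots,m$:
>
> 1. Give $I\in\mathcal I$ the weight $2^{\#\{j<l\,:\,p_{c_j}(I)\ne p_c(I)\}}$.
> 2. Draw $q$ independent samples $I$ approximately in proportion to these weights, and output the pairs $(I,p_c(I))$.
> 3. Let $c_l$ be the least element of $A$ whose profile matches these $q$ pairs.

Step 2 uses the almost uniform generator of Jerrum, Valiant and Vazirani [10]. It runs in polynomial time with an NP oracle, and it relativizes. We apply it to pairs consisting of an interval and a positive integer not exceeding its weight. We need only that each interval appears with at least half its ideal probability. If the generator fails, we use a fixed interval.

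Call a run *successful* if, in every round, $p_{c_l}$ and $p_c$ differ on at most a quarter of the total weight.

**Lemma 3.**

(a) *For every fixed random string, "$c\in A$ and Name$(a,c)$ outputs $\sigma$" is a short $\Sigma_3$ formula in $a,c,\sigma$.*

(b) *Under* (C1)*, a run is successful with probability at least $1-\varepsilon'/n$. Successful runs with the same $a$ and different $c$ have different outputs.*

*Proof.* (a) A query of the generator asks whether a Boolean circuit is satisfiable, where the circuit has gates for the profile bits of $c,c_1,\dots,c_{l-1}$. Guess its input and all gate values. Then assert the existential formula for each profile gate with value 1, and its negation for each with value 0. This is a $\Sigma_2$ formula, uniformly in the bits describing the query.

Membership in $A$ and matching the samples are Boolean combinations of existential formulas. So minimality of $c_l$ is the negation of a $\Sigma_2$ formula. To express the whole run, guess the $c_l$ and the Boolean computation, and check every oracle answer and every minimum. The result is $\Sigma_3$.

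(b) An element of $A$ that errs on more than a quarter of the weight matches all samples with probability at most $(7/8)^q\le\varepsilon'/(K_0mn)$. A union bound over elements and rounds gives the first claim.

After a successful run, the total weight is at most $|\mathcal I|(5/4)^m<2^{m/2}$. So at every $I$ fewer than $m/2$ of the profiles $p_{c_l}$ err, and $p_c$ is their pointwise majority. The $c_l$ are determined by $a$ and the output. These therefore determine $p_c$, and hence $c$ by Lemma 2. ∎

### 3.2 From volume to a discrete count

*Proof of Theorem 1.* Draw one random string for Name and keep it fixed.

**Coding.** Let $x$ satisfy (C2). Each $x_i$ lies in a component $(c,c')$ of $[0,1]\setminus C_i(x_{<i})$, and $c$ belongs to the corresponding set $A$. Write
$$r_i(x)=2^{-j_i}(1+u_i),\qquad j_i\in\mathbb N,\quad 0\le u_i<1 .$$
Let $\sigma\in\{0,1\}^L$ list, for each $i$, the output of Name$(x_{<i},c)$, the integer $j_i$, and which endpoint is nearer to $x_i$ (left in a tie). Since $j_i\le\log_2(1/\rho)$, we can take $L$ to be poly. Define
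$$\operatorname{code}(x)=(\sigma,u),\qquad e(\sigma)=\sum_i j_i,\qquad W(\sigma)=2^{-e(\sigma)},$$
$$Y_\sigma=\{u:\exists x\,[\varphi(x)\wedge\operatorname{code}(x)=(\sigma,u)]\}.$$
By Lemma 3(a), membership in $Y_\sigma$ is a short $\Sigma_{k^*}$ formula in $\sigma$ and $u$.

The code is semialgebraic. Outside a null set, $\sigma$ is locally constant and the endpoints are locally $C^1$ functions of $x_{<i}$. There the map $x\mapsto u$ has a triangular Jacobian with determinant $\pm1/W(\sigma)$. Change of variables gives, for every semialgebraic subset $G$ of the domain of the code,
$$\sum_\sigma W(\sigma)\operatorname{vol}\{u:(\sigma,u)\in\operatorname{code}(G)\}\le\operatorname{vol}G,\tag{1}$$
with equality if the code is injective on $G$.

Suppose that $V=\operatorname{vol}S>0$. Let $G$ consist of the $x\in S$ that satisfy (C1)–(C3) and whose $n$ runs are all successful. By Lemma 3(b) and induction on $i$, the code is injective on $G$. The expected volume lost to unsuccessful runs is at most $\varepsilon'V$. By Markov's inequality, $\operatorname{vol}G\ge(1-21\varepsilon')V$ with probability at least $19/20$. Assume this event.

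Call $\sigma$ *light* if $W(\sigma)\le KV$, and *heavy* otherwise. Points of $G$ have light codes, by (C3). Apply (1) to $G$ and to the coded part of $S$:
$$(1-21\varepsilon')V\le\sum_{\sigma\text{ light}}W(\sigma)\operatorname{vol}Y_\sigma\le V,
\qquad
\sum_{\sigma\text{ heavy}}W(\sigma)\operatorname{vol}Y_\sigma\le21\varepsilon'V.\tag{2}$$

**Discretization.** Let $K_1$ be the bound of Lemma 1(a) for the sets $Y_\sigma$. Take a moderate power of two $N\ge2^LnKK_1/\varepsilon'$. For $\zeta\in[0,1)^n$, put
$$\mathcal W_\zeta=\{(\sigma,y):y\in\{0,\dots,N-1\}^n,\ (y+\zeta)/N\in Y_\sigma\},
\qquad
Z(\zeta)=N^{-n}\sum_{(\sigma,y)\in\mathcal W_\zeta}W(\sigma).$$
By Lemma 1(d), the light part of $Z(\zeta)$ is always within $\varepsilon'V$ of the first sum in (2). For uniform $\zeta$, the expectation of the heavy part is the second sum. So, with probability at least $19/20$,
$$(1-22\varepsilon')V\le Z(\zeta)\le(1+421\varepsilon')V.\tag{3}$$
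In particular, $Z(\zeta)$ is then within a factor $1+\varepsilon/4$ of $V$. If $V=0$, every $Y_\sigma$ is null by (1), and (3) holds for almost all $\zeta$.

The set of $\zeta$ satisfying (3) is a Boolean combination of the $2^LN^n$ sets $\{\zeta:(y+\zeta)/N\in Y_\sigma\}$. It therefore meets axis-parallel lines in a moderate number of intervals. By Lemma 1(d), we may draw $\zeta$ with poly many bits and lose at most $1/20$ in probability.

**Counting.** The set $\mathcal W_\zeta$ consists of strings of polynomial length and has a short $\Sigma_{k^*}$ definition. If it is empty, return 0. Otherwise find the least value $e_0$ of $e(\sigma)$ on it by binary search.

Let $B=L+n\log_2N+\lceil\log_2(8/\varepsilon)\rceil$. Discarding the pairs with $e(\sigma)>e_0+B$ changes $Z(\zeta)$ by a factor of at most $1+\varepsilon/8$. Replace every remaining pair by $2^{e_0+B-e(\sigma)}$ copies, using an additional bounded integer. What remains of $Z(\zeta)$ is $N^{-n}2^{-e_0-B}$ times the size of a $\Sigma_{k^*}$-definable set of strings.

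Hashing estimates this size within a factor $1+\varepsilon/8$ in polynomial time, with failure probability at most $1/20$ ([22, 10]; see [6, Section 3.1]). Its queries conjoin copies of the defining formula with Boolean constraints, so they remain $\Sigma_{k^*}$.

The total failure probability is at most $1/5$. The total factor is $(1+\varepsilon/4)(1+\varepsilon/8)^2\le1+0.6\varepsilon$, which leaves room for rounding when the initial rescaling is undone. ∎

### 3.3 Lower-dimensional sets

*Proof of Theorem 2.* Translate and scale uniformly so that $S=[\![\varphi]\!]\subseteq[0,1]^n$. Let $\mathcal M$ be the Euclidean unit ball of $d\times n$ matrices. The area formula and the rotation invariance of $\mathcal M$ give the Crofton identity
$$I(S):=\int_{\mathcal M}\int_{\mathbb R^d}\#\{x\in S:Mx=y\}\,dy\,dM=c_{n,d}\,\mathcal H^d(S),\qquad c_{n,d}>0.$$
Since $c_{n,d}=I([0,1]^d\times\{0\}^{n-d})$, it suffices to approximate $I$.

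Almost all fibres are finite. By Lemma 1(a), applied to each coordinate, finite fibres have at most a moderate number $K_2$ of points. By Lemma 1(c), applied to the pairs $(M,y)$ with nonempty fibre, $I(S)$ is zero or at least a threshold.

In the second case, Lemma 1(b) gives a threshold $\eta$ with the following property. Outside a set of pairs $(M,y)$ of volume at most $\varepsilon'I(S)/K_2$, the points of the fibre are more than $2\eta$ apart in the maximum norm. In both cases, therefore, the bounded set
$$\{(M,y,z):M\in\mathcal M,\ \exists x\,[\varphi(x)\wedge Mx=y\wedge\|z-x\|_\infty\le\eta]\}$$
has volume between $(1-\varepsilon')(2\eta)^nI(S)$ and $(2\eta)^nI(S)$. It has a short $\Sigma_k$ definition, so Theorem 1 applies. ∎

## 4 A Worked Example

Let $\lambda=2^{-2^m}$ with $m\ge1$, and let $S\subseteq[0,1]^2$ be given by
$$|x_1^2-\tfrac12|\le\lambda,\qquad x_1^2\le x_2\le x_1^2+\lambda^2 .$$
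Put $c_\pm=\sqrt{1/2\pm\lambda}$. The area of $S$ is $(c_+-c_-)\lambda^2$. A uniform grid needs about $2^{m+1}$ bits to resolve its thickness.

For this set we can choose centres by hand:
$$C_1=\{0,c_-,c_+,1\},\qquad C_2(x_1)=\{0,\,x_1^2,\,x_1^2+\lambda^2,\,1\}.$$
On $S$ we have $r_1\le(c_+-c_-)/2$ and $r_2\le\lambda^2/2$, so (C3) holds with $K=1$.

Consider the second coordinate. Each side, together with each exponent $j_2\ge2^{m+1}+2$, contributes the full range $u_2\in[0,1)$. The weights sum to $2\sum_{j\ge2^{m+1}+2}2^{-j}=\lambda^2$, the thickness of $S$. Almost all of this sum comes from exponents with $m+O(1)$ bits.

In general the centres need not be visible corners. The region
$$0\le x_2\le\frac{\lambda^2}{(x_1^2-1/2)^2+\lambda^2}$$
has a smooth upper boundary, but most of its area lies within $O(\lambda)$ of the line $x_1=1/\sqrt2$. The spike is marked by the complex poles $x_1^2=1/2\pm\lambda\sqrt{-1}$. For this reason the Appendix works over $\mathbb C$.

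## 5 Value Estimation for Probabilistic Programs

In [6], random choices are made first, and all nondeterminism in a program is of one kind. Theorem 1 allows the two kinds to alternate.

A *$k$-round program* runs in three stages.

1. It draws independent uniform values from rational intervals or bounded integer ranges.
2. An angel and a demon, who see these values, alternately choose tuples of reals. There are $k$ rounds, and the angel moves first.
3. A deterministic loop-free program with polynomial assignments and tests accepts, rejects, or blocks at an `assume` statement.

Let $\mathsf{Accept}$ be the event that the angel can force acceptance. Let $\mathsf{Term}$ be the event that the angel can force acceptance or rejection. The *value* is $\Pr[\mathsf{Accept}]/\Pr[\mathsf{Term}]$. The case $k=1$ includes the cooperative semantics of [6].

**Theorem 3.** *Fix $k$. The value of a $k$-round program with $\Pr[\mathsf{Term}]>0$ can be approximated within a factor $1+\varepsilon$ in randomized polynomial time with a $\Sigma_{k^*}$ oracle.*

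*Proof.* Introduce variables for the intermediate values and visited locations of the last stage. Each of its three outcomes then has an existential definition. Exactly one outcome occurs, so each also has a universal definition. Choose the form that matches round $k$. Then $\mathsf{Accept}$ and $\mathsf{Term}$ have $\Sigma_k$ definitions of polynomial size. Estimate both counts with accuracy $\varepsilon/4$ and failure probability $1/8$, and divide. ∎

No numerical lower bound on $\Pr[\mathsf{Term}]$ is needed. The adversarial value of [6] can also be approximated multiplicatively with a $\Sigma_3$ oracle, since "some run terminates and no run rejects" is a $\Sigma_2$ condition.

## 6 Concluding Remarks

At every fixed level $k\ge3$ of real arithmetic, multiplicative model counting over bounded domains has the same complexity as satisfiability, up to randomized Turing reductions.

### Further directions

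*The first two levels.* We do not know whether a $\Sigma_k$ oracle suffices for $k=1,2$. Proposition 1 already gives existential centres, so the obstacle in our proof is their canonical naming.

*Scalability.* The polynomial bounds inherit large exponents from quantifier elimination. The algorithm has not been implemented.

*Domains.* Unbounded sets of finite volume would need an effective tail estimate, which we have not proved.

## A Appendix: Technical Proofs

Subsection A.1 proves Lemma 1. Subsections A.2–A.4 construct the centres, and A.5–A.6 prove that they satisfy Proposition 1. The constructions do not depend on $\operatorname{vol}S$; in their analysis we assume $\operatorname{vol}S>\delta$.

### A.1 Tame sets

We use effective quantifier elimination [2, Theorem 14.16]. Consider a formula with blocks of sizes $n_1,\dots,n_\omega$ and $\ell$ free variables. Suppose it has $s$ polynomials of degree at most $d\ge2$ and bit size at most $b$. It has a quantifier-free equivalent in which the number, degrees and bit sizes of the polynomials are at most $b(sd)^{2^{O(\omega)}(\ell+1)n_1\cdots n_\omega}$. For tame formulas this bound is moderate.

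*Proof of Lemma 1.* (a) Restrict the polynomials of a quantifier-free equivalent to the line and count their roots.

(b) Write each nonzero polynomial of a quantifier-free equivalent as $\eta^r(p(x)+\eta P_1(x,\eta))$ with $p\ne0$. On the unit cube, $|P_1|\le B$ for some $B\ge1$ with $\log B$ moderate.

A nonzero integer polynomial $p$ of degree at most $d$ satisfies
$$\operatorname{vol}\{x\in[0,1]^m:|p(x)|<\beta^{md}\}\le2md\beta\qquad(0<\beta\le1).$$
To see this, factor $p$ in its last variable, exclude the points within $\beta$ of a root, and apply induction to the leading coefficient.

Choose a threshold $\beta$ so that these sets have total volume at most $\delta$, and then a threshold $\eta_0<\beta^{md}/B$. Outside these sets, all signs are constant for $\eta\in(0,\eta_0]$.

(c) A semialgebraic set of positive volume contains a cube. Apply (b) with $m=0$ to the statement that it contains a cube of side $\eta$.

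(d) Replace Lebesgue measure by the grid measure one coordinate at a time. Each replacement costs at most $K_1/N$. ∎

### A.2 A minimax normal form

A *minimax function* is obtained from a polynomial by $O(k)$ successive minimizations or maximizations over unit cubes. The polynomial has rational coefficients and a circuit constructible in polynomial time. Such a function is locally Lipschitz and has a tame graph.

**Lemma 4.** *One can construct a minimax function $v$ such that $S_0=\{x\in[0,1]^n:v(x)\le0\}$ satisfies $S_0\subseteq S$ and $\operatorname{vol}(S\setminus S_0)\le\delta$.*

*Proof.* Write each quantified variable as $(y'-y'')/y'''$ with $y',y'',y'''\in[0,1]$. Move the guards $y'''\ne0$ into the quantifier-free part, and clear denominators gate by gate. All variables now range over $[0,1]$.

Say that $u$ *presents* the set $\{z:\exists c\in(0,1],\ u(z,c)\le0\}$ in a unit cube. We construct a presentation of $S$ by induction on the formula.

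*Quantifier-free part.* Write it as a positive combination of atoms $p\ge0$ and $p>0$. Let $B$ be the inverse of a threshold, large enough to bound every $|p|$ on the cube. Replace these atoms by $(p-Bs)^2$ and $(p-c-Bs)^2$ respectively, with a new $s\in[0,1]$ for each occurrence. Replace conjunctions by sums and disjunctions by products. Minimizing over the new variables gives a presentation.

*Projection.* Minimize $u$ over the projected variables.

*Complement.* A point $z$ is in the complement exactly when $u(z,c)>0$ for all $c\in(0,1]$. By quantifier elimination, the function $c\mapsto u(z,c)$ satisfies a nonzero polynomial equation whose degree is at most a moderate $E$, independent of $z$. If the function is positive, its leading Puiseux exponent at 0 is therefore at most $E$. So positivity is equivalent to the existence of $c'\in(0,1]$ with $u(z,c)\ge c'c^E$ for all $c\in[0,1]$. Hence the minimax function
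$$u'(z,c')=\max_{c\in[0,1]}\big(c'c^E-u(z,c)\big)$$
presents the complement.

After $O(k)$ steps we have a presentation $u$ of $S$. Put $v(x)=\min_{c\in[0,1]}u(x,\gamma+(1-\gamma)c)$. Then $S_0\subseteq S$, and each $x\in S$ lies in $S_0$ for all small $\gamma>0$. Lemma 1(b) supplies a suitable threshold $\gamma$. ∎

### A.3 An existential description of the boundary

A *ring formula* is a short existential formula built from polynomial equations and inequations over $\mathbb Q$. It can be read in any field of characteristic zero. A *derivation* is an additive map $\mathfrak d$ satisfying the Leibniz rule. In characteristic zero, derivations extend to larger fields and can be prescribed freely on algebraically independent elements.

We write $\partial u(z)$ for the Clarke subdifferential, the convex hull of the limits of gradients at points tending to $z$. It is nonempty and locally bounded, and has a closed graph. Its support function is
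$$u^\circ(z;d)=\limsup_{z'\to z,\ h\downarrow0}\frac{u(z'+hd)-u(z')}{h}.$$
See [7, Sections 2.1 and 2.5].

**Lemma 5.** *For every minimax function $u$ there is a ring formula $\Lambda_u(z,a,\xi)$ such that:*

(i) *it holds over $\mathbb R$ whenever $a=u(z)$ and $\xi\in\partial u(z)$;*

(ii) *whenever it holds in a field, $\mathfrak da=\xi\cdot\mathfrak dz$ for every derivation $\mathfrak d$ of that field.*

*Proof.* For a polynomial $f$, take $a=f(z)\wedge\xi=\nabla f(z)$. Negating a function negates $a$ and $\xi$. So it suffices to treat $u'(z)=\min_yu(z,y)$, where $z$ has $m$ coordinates.

Let $\Lambda_{u'}(z,a,\xi)$ assert the existence of $\lambda_l,y^l,\xi^l,\zeta^l$, for $0\le l\le m$, with
$$\sum_l\lambda_l=1,\qquad \xi=\sum_l\lambda_l\xi^l,\qquad \Lambda_u\big((z,y^l),a,(\xi^l,\zeta^l)\big),\qquad \zeta^l_j\,y^l_j(1-y^l_j)=0\ \text{ for all }j.$$
Each of the $O(k)$ steps increases the size polynomially.

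The last equations imply $\zeta^l\cdot\mathfrak dy^l=0$. Thus $\mathfrak da=\xi^l\cdot\mathfrak dz$ for every $l$, which proves (ii).

For (i), first suppose that $u'$ is differentiable at $z$, and let $y$ be a minimizer. Consider the directions $(d,d')$ with $d'_j=0$ whenever $y_j\in\{0,1\}$. Small moves in these directions keep $y$ in the cube, so $u^\circ((z,y);(d,d'))\ge\nabla u'(z)\cdot d$. By Hahn–Banach, there is $(\nabla u'(z),\zeta)\in\partial u(z,y)$ with $\zeta_jy_j(1-y_j)=0$ for all $j$.

By compactness and closedness of the graph of $\partial u$, such $y$ and $\zeta$ also exist for every limit of gradients of $u'$. Carathéodory's theorem now gives (i). ∎

By (ii), a real number $a$ satisfying $\exists z\,\Lambda_v(z,a,0)$ over $\mathbb R$ is killed by every derivation, and is therefore algebraic. These numbers form a countable semialgebraic set, which must be finite. Lemma 1(b) gives a threshold $\eta$ outside this set for which $\{x\in[0,1]^n:0<v(x)<\eta\}$ has volume at most $\delta$.

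Put $S'=\{x\in(0,1)^n:v(x)<\eta\}$. Both $S\setminus S'$ and $S'\setminus S$ have volume at most $\delta$. With $\mathbf e_j$ the unit vectors, define the ring formula
$$\Psi(q,\xi):\quad\big(\Lambda_v(q,\eta,\xi)\wedge\xi\ne0\big)\ \vee\ \bigvee_j\big(q_j(1-q_j)=0\wedge\xi=\mathbf e_j\big).$$
Every boundary point $q$ of $S'$ satisfies $\Psi(q,\xi)$ for some $\xi$. Moreover, in any field of characteristic zero,
$$\Psi(q,\xi)\ \Longrightarrow\ \xi\ne0\ \text{ and }\ \xi\cdot\mathfrak dq=0\ \text{ for every derivation }\mathfrak d.\tag{4}$$

**Lemma 6.** *There is a squarefree $R\in\mathbb Z[x]$ of moderate degree and bit size such that:*

(a) *up to a null set, $S'$ is a union $U\subseteq[0,1]^n$ of connected components of $\{x\in\mathbb R^n:R(x)\ne0\}$;*

(b) *if $q\in\mathbb C^n$ is a zero of $R$ of transcendence degree $n-1$ over $\mathbb Q$, then $\Psi(q,\xi)$ holds over $\mathbb C$ for a nonzero multiple $\xi$ of $\nabla R(q)$.*

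*Proof.* The product of the nonzero polynomials in a quantifier-free description of $S'$ vanishes on the boundary of $S'$. Let $R$ be the product of its distinct irreducible factors whose zero sets meet that boundary in dimension $n-1$. Gelfond's inequality for heights of factors shows that $R$ has moderate bit size.

The part of the boundary outside $\{R=0\}$ has dimension at most $n-2$. It cannot disconnect a connected open set. This proves (a).

For (b), let $P$ be the irreducible factor of $R$ vanishing at $q$. The boundary of $S'$ contains a zero $q'$ of $P$ of transcendence degree $n-1$. Both $q$ and $q'$ have ideal of relations $(P)$ over $\mathbb Q$, so an automorphism of $\mathbb C$ sends $q'$ to $q$. Hence $\Psi(q,\xi)$ holds for some $\xi$. As $\mathfrak d$ ranges over the derivations of $\mathbb C$, the vector $\mathfrak dq$ ranges over the hyperplane annihilated by $\nabla R(q)$. Now apply (4). ∎

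The algorithm never computes $R$. It uses only a moderate power of two $D\ge2\deg R+n+3$.

### A.4 The centres

Introduce one more coordinate $w$ and a parameter $\theta>0$. Put
$$Q=3^D+w^D+\sum_jx_j^D,\qquad F=R(x)^2(1-w^2)-\theta Q .$$
Fix $i$ and write a point as $p=(x,w)=(a,t,z)$. Here $a=x_{<i}\in[0,1]^{i-1}$, $t=x_i$ and $z=(x_{i+1},\dots,x_n,w)$. Call $t\in\mathbb C$ *singular* if $F=0$ and $\nabla_zF=0$ for some complex $z$.

We now locate the singular values without referring to $R$. A covector in $\mathbb C^{n+1}$ is *logarithmic at $p$* if it has one of the following forms, with a nonzero denominator:

- (L1) $(\xi,0)/\big(\ell\,(\xi\cdot e)\big)$, where $\ell\in\mathbb C$, $e\in\{1,\dots,D\}^n$ and $\Psi(x-\ell e,\xi)$;
- (L2) $\nabla f(p)/f(p)$, where $f$ is one of $1-w^2,\ Q,\ x_1,\dots,x_n,\ w$.

Let $T_\tau(a)$ be the set of $t\in\mathbb C$ with $|t|<3$ for which there exist $z$, logarithmic covectors $\alpha_1,\dots,\alpha_{2n+3}$ at $(a,t,z)$, and coefficients $|\lambda_j|\le\tau$ such that
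$$\sum_j\lambda_j\alpha_j=dt\quad\text{on the coordinates }(t,z).\tag{5}$$
Separating real and imaginary parts gives a short existential definition of $T_\tau(a)$. Put $T_0(a)=\bigcap_{\tau>0}\overline{T_\tau(a)}$.

**Claim 1.** *The set $T_0(a)$ is finite.*

*Proof.* Let $t_0\in T_0(a)$. For small $\tau$, choose $t(\tau)\in T_\tau(a)$ within $\tau$ of $t_0$, together with all witnesses, semialgebraically in $\tau$. The discrete choices are constant for small $\tau$. The other choices define elements of the field of complex Puiseux series in $\tau$, and the ring formulas hold in that field. Each $\lambda_j$ has positive order or is zero.

Suppose that $t_0$ is transcendental over $\mathbb Q(a)$. Take a derivation of $\mathbb C$ with $\mathfrak da=0$ and $\mathfrak dt_0=1$, and apply it to series coefficient by coefficient. This is a derivation of the series field, and it never lowers the order.

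For a covector of type (L1), (4) gives $\alpha\cdot\mathfrak dp=\mathfrak d\ell/\ell$. For type (L2), $\alpha\cdot\mathfrak dp=\mathfrak d(f(p))/f(p)$. Both have nonnegative order. Pairing (5) with $\mathfrak dp$ therefore shows that $\mathfrak dt$ has positive order. But its constant term is 1, a contradiction.

So $T_0(a)$ is countable. Being semialgebraic, it is finite. ∎

**Claim 2.** *Let the coordinates of $a$ be algebraically independent over $\mathbb Q$, and let $\tau>0$. For all sufficiently small $\theta$, every singular $t$ with $|t|\le2$ lies in $\overline{T_\tau(a)}$.*

*Proof.* We first show that $Q\ne0$ at a singular point with $|t|\le2$. Suppose $Q=0$. Then $R=0$ or $w^2=1$. If $R=0$, then $\nabla_zF=0$ forces $z=0$. If $w^2=1$, it forces $x_j=0$ for $j>i$. In either case $Q=0$ gives $|t|\ge3$.

Thus, at such a point, $H=R^2(1-w^2)/Q$ satisfies $H=\theta$ and $\nabla_zH=0$.

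If the claim fails, semialgebraic choice gives a $C^1$ curve $p(\theta)$ of counterexamples for all small $\theta$. At $p(\theta)$ we have $d\log H=\mu\,dt$ on the coordinates $(t,z)$, for some $\mu=\mu(\theta)$. Differentiating $H(p(\theta))=\theta$ gives $\mu\,\theta\,t'(\theta)=1$. Since $t(\theta)$ is bounded and semialgebraic, $\theta t'(\theta)\to0$. Hence we can fix $\theta$ with $D/|\mu|<\tau$.

Take $\tilde p=(\tilde x,\tilde w)$ near $p(\theta)$, with the same $a$ and with algebraically independent coordinates. Choose $e\in\{1,\dots,D\}^n$ at which the top homogeneous part of $R$ is nonzero. The polynomial $\ell\mapsto R(x-\ell e)$ has a constant leading coefficient. Its roots $\ell_b$ at $x=\tilde x$ are nonzero, and they are simple because $R$ is squarefree.

Each $q_b=\tilde x-\ell_be$ is a zero of $R$ of transcendence degree $n-1$. Lemma 6(b) gives $\xi_b$, parallel to $\nabla R(q_b)$, with $\Psi(q_b,\xi_b)$. Implicit differentiation gives $d\ell_b=\xi_b/(\xi_b\cdot e)$. Near $\tilde x$, the polynomial $R$ is a constant times $\prod_b\ell_b$. So $d\log R$ is a sum of $\deg R$ covectors of type (L1).

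It follows that $\mu^{-1}d\log H(\tilde p)$ is a combination of logarithmic covectors whose coefficients have absolute values summing to at most $D/|\mu|$. On the coordinates $(t,z)$, it tends to $dt$ as $\tilde p\to p(\theta)$. The remaining difference is a combination of the covectors $dx_j/\tilde x_j$ and $dw/\tilde w$, with coefficients tending to zero.

For $\tilde p$ close enough, $dt$ is thus a combination whose absolute coefficients sum to less than $\tau$. Carathéodory's theorem reduces the number of terms to $2n+3$. So the $t$-coordinate of $\tilde p$ lies in $T_\tau(a)$. Letting $\tilde p\to p(\theta)$ gives $t(\theta)\in\overline{T_\tau(a)}$, a contradiction. ∎

**Choice of parameters.** The family $T_0(a)$ is tame. By Claim 1 and Lemma 1(a), there is a moderate $K_0\ge|\operatorname{Re}T_0(a)|+2$, valid for all $i$ and $a$. Choose a threshold $\rho$ with $34K_0\rho\le\delta$.

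Apply Lemma 1(b) three times, in the following order. For each $i$, each application excludes a set of $a$ of volume at most $\delta$.

1. Choose a threshold $\tau$ so that $T_\tau(a)$ lies within $\rho$ of $T_0(a)$. This holds for small $\tau$ because the compact sets $\overline{T_\tau(a)}$ decrease to $T_0(a)$.

2. Write $c\in\operatorname{Re}T_\tau(a)$ as $\exists y\ P(a,c,y)=0$, using slack variables. Let $C_i^\circ(a)$ be the compact subset obtained by requiring $\|y\|_\infty\le1/\beta$. As $\beta\to0$, these subsets exhaust the bounded set $\operatorname{Re}T_\tau(a)$. Choose a threshold $\beta$ so that $\operatorname{Re}T_\tau(a)$ lies within $\rho$ of $C_i^\circ(a)$.

3. Choose a threshold $\theta_0$ so that the conclusion of Claim 2 holds for all $\theta\le\theta_0$.

Define
$$C_i(a)=(C_i^\circ(a)\cap[0,1])\cup\{0,1\}.$$
This has a short existential definition. For non-excluded $a$, property (C1) holds, and the values $x_i$ violating (C2) have measure at most $\delta$. Also, for $\theta\le\theta_0$ and $x_i\in[0,1]$,
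$$|t-x_i|\ge r_i(x)-\rho\quad\text{for every singular }t.\tag{6}$$
For $|t|\le2$ this follows from steps 2 and 3. For $|t|>2$ it follows from $r_i\le1/2$.

### A.5 Slice volumes as bounded holomorphic functions

For $x\in U$, the function $F(x,w)$ is strictly decreasing in $w^2$. If it has a positive root $w$, put
$$g(x)=\frac{2R^2w^2}{|\partial F/\partial w|}=\frac{w}{1+\theta Dw^{D-2}/(2R^2)} .$$
Put $g=0$ otherwise, and also outside $U$. Then $0\le g\le1$.

Whenever $R(x)\ne0$, the root exists for small $\theta$, and the displayed expression tends to 1 as $\theta\to0$. By Lemma 1(b), fix a threshold $\theta\le\theta_0$ such that $g\ge1/2$ on $U$ outside a set of volume at most $\delta$. Define the marginals
$$V_i(x_1,\dots,x_i)=\int g\,dx_{i+1}\cdots dx_n .$$
Thus $V_n=g$ and $V_0\le\operatorname{vol}U\le2\operatorname{vol}S$.

**Lemma 7.** *There is $M$, with $\log M$ moderate, such that the following holds for each $i$ and all $a$ outside a set of volume at most $\delta$. Let $t_0\in[0,1]$ and $\rho\le r\le1$, and suppose that no singular value satisfies $|t-t_0|<8r$. Then $V_i(a,\cdot)$ extends holomorphically to that disc, and $|V_i(a,t)|\le M$ for $|t-t_0|\le r$.*

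*Proof.* **Period representation.** Put $m=n-i+1$. Let $X_t\subset\mathbb P^m(\mathbb C)$ be the projective closure of $\{z:F(a,t,z)=0\}$. The top-degree part of $F$ in $z$ is $-\theta\sum_jz_j^D$, so $X_t$ is smooth at infinity. It is therefore smooth for every nonsingular $t$.

Let $\omega_t$ be the Poincaré residue of $R^2w^2\,dz/F$. It is holomorphic on all of $X_t$, because $2\deg R+2\le D-m-1$.

For real $t$, let $\Gamma_t$ consist of the real affine points of $X_t$ with $x\in U$. Real zeros of $F$ have $R\ne0$ and $|w|<1$. So $\Gamma_t$ is compact, and it is open and closed in the real affine locus. For nonsingular $t$ it is a manifold of dimension $m-1$, which we orient by the residue of $dz/F$.

The form $\omega_t$ vanishes where $w=0$. Elsewhere on $\Gamma_t$, dropping $w$ gives local coordinates. The definition of $g$ then yields
$$V_i(a,t)=\int_{\Gamma_t}\omega_t .$$
By Ehresmann's theorem, the class of $\Gamma_t$ is locally constant along the real diameter of the disc. Its flat continuation over the disc defines the holomorphic extension.

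**Transport of cohomology classes.** The primitive middle cohomology of $X_t$ is a polarized variation of Hodge structure of rank $b\le D^{m+1}$. It contains the class of $\omega_t$. The Hodge norm of a class is the $L^2$ norm of its harmonic representative in the Fubini–Study metric. See [23] for these facts.

We use the following theorem [18, §16]:

> For a polarized complex variation of Hodge structure of rank $b$ on $0<|\nu|<1$, the Higgs field, evaluated on $\partial/\partial\nu$, has Hodge norm at most $\tfrac12\binom{b+1}{3}^{1/2}\big/\big(|\nu|\,\big|\ln|\nu|\big|\big)$.

The flat connection is the sum of a metric connection, the Higgs field and its adjoint. So the logarithm of the norm of a flat section has gradient at most twice this bound.

Take $\nu=(t-t_0-2r)/(6r)$. The unit disc in $\nu$ lies in $|t-t_0|<8r$, and $|t-t_0|\le r$ implies $1/6\le|\nu|\le1/2$. Hence flat transport from such a $t$ to $t_0$ increases norms by a factor of at most $e^{b^2}$. Consequently,
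$$|V_i(a,t)|\le e^{b^2}\,\|\omega_t\|_{L^2}\,\sup_\alpha\Big|\int_{\Gamma_{t_0}}\alpha\Big|,\tag{7}$$
where $\alpha$ ranges over the smooth closed $(m-1)$-forms on $X_{t_0}$ of $L^2$ norm 1. It remains to bound the last two factors.

**The form.** Embed $\mathbb P^m$ in the Euclidean space $\mathbb E$ of Hermitian matrices by $[Z]\mapsto ZZ^*/\|Z\|^2$. This induces a Fubini–Study metric. The volume of $X_t$ is $D$ times that of a hyperplane, and is therefore moderate.

Let $\hat F$ and $\hat h$ be the homogenizations of $F$ and $R^2w^2$ in $z$, of degrees $D$ and $D-m-1$. For fixed $a$, consider the compact set of $t$ with $|t|\le2$ at distance at least $\rho$ from all singular values. It contains the disc $|t-t_0|\le r$. By compactness and smoothness, for all small $\kappa>0$ and all such $t$:

- $\kappa|\hat h(Z)|\le\|\nabla\hat F(Z)\|$ at every unit vector $Z$ with $\hat F(Z)=0$;
- every point of $\mathbb E$ at distance less than $2\kappa$ from $X_t$ has a unique nearest point on $X_t$.

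These conditions are tame. By Lemma 1(b), they hold for a threshold $\kappa$ outside a set of $a$ of volume at most $\delta$. The pointwise norm of $\omega_t$ is $|\hat h|/\|\nabla\hat F\|$, up to a factor $2^{O(m)}$. So
$$\|\omega_t\|_{L^2}\le2^{O(m)}\kappa^{-1}(\operatorname{vol}X_t)^{1/2}.\tag{8}$$

**The cycle.** Write $X=X_{t_0}$ and $\Gamma=\Gamma_{t_0}$. The manifold $\Gamma$ lies in $[-1,1]^m$, and almost every axis-parallel line meets it at most $D$ times. Its area is therefore moderate. The same holds in $\mathbb E$, since the embedding of the affine chart is $\sqrt2$-Lipschitz.

On the $\kappa$-neighbourhood of $X$, the nearest-point map $\pi$ is smooth and 2-Lipschitz [8, Theorem 4.8]. The principal curvatures of $X$ are at most $1/(2\kappa)$ in absolute value. So normal coordinates on this neighbourhood have Jacobian at most $4^m$.

Let $B_\kappa$ be the open ball of radius $\kappa$ in $\mathbb E$. For $y\in B_\kappa$, the map $p\mapsto\pi(p+y)$ on $\Gamma$ is homotopic to the inclusion. Since $\alpha$ is closed,
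$$\Big|\int_\Gamma\alpha\Big|\le2^m\int_\Gamma|\alpha|(\pi(p+y))\,dp .$$
Average over $y$, pass to normal coordinates, and apply Cauchy–Schwarz. Normal balls of radius $\kappa\le1/2$ have volume at most 1, so
$$\Big|\int_\Gamma\alpha\Big|\le\frac{8^m\operatorname{area}(\Gamma)}{\operatorname{vol}B_\kappa}\int_X|\alpha|\le\frac{8^m\operatorname{area}(\Gamma)\,(\operatorname{vol}X)^{1/2}}{\operatorname{vol}B_\kappa}.\tag{9}$$
The number $b^2$ is moderate, and so are the logarithms of the bounds (8) and (9). Substitution in (7) gives $M$. ∎

### A.6 Proof of Proposition 1

Discard from $S$ the following points $x$:

- those outside $U$ or with $g(x)<1/2$, of total volume at most $2\delta$;
- for each $i$, those with $x_{<i}$ excluded in A.4 or Lemma 7, of volume at most $4\delta$;
- for each $i$, the remaining ones with $r_i(x)<16\rho$, of volume at most $\delta$;
- for each $i$, the remaining ones with $V_i(x_1,\dots,x_i)<\delta$.

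The integral of $g$ over the last set is at most $\delta$, and $g\ge1/2$ there. Its volume is therefore at most $2\delta$. In total we discard at most $(2+7n)\delta\le10n\delta$.

Every remaining point $x$ satisfies (C1) and (C2). To prove (C3), fix $i$ and put $a=x_{<i}$, $t_0=x_i$ and $r=r_i(x)/10$. By (C2) and (6), Lemma 7 applies.

Let $P$ be the Taylor polynomial of $V_i(a,\cdot)$ at $t_0$ of degree $J$. By Cauchy's estimates, it differs from $V_i(a,\cdot)$ by at most $M2^{-J}$ on the interval $[t_0-r/2,\,t_0+r/2]$. Choose a moderate $J$ with $(J+1)^2M2^{-J}\le\delta/2$.

Expansion in Legendre polynomials shows that the maximum of $|P|$ on an interval is at most $(J+1)^2$ times the mean of $|P|$ there. On the real line, $V_i(a,\cdot)$ is nonnegative and has integral $V_{i-1}(a)$. Hence
$$V_i(a,t_0)=P(t_0)\le\frac{(J+1)^2}{r}\,V_{i-1}(a)+\frac\delta2 .$$
Since $V_i(a,t_0)\ge\delta$, this gives
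$$r_i(x)\,V_i(x_1,\dots,x_i)\le20(J+1)^2\,V_{i-1}(x_1,\dots,x_{i-1}).$$
Multiply these inequalities for $i=1,\dots,n$, and use $V_n=g\ge1/2$ and $V_0\le2\operatorname{vol}S$. We obtain
$$r_1(x)\cdots r_n(x)\le4\big(20(J+1)^2\big)^n\operatorname{vol}S .$$
The coefficient is moderate, and we take it as $K$. This proves (C3) and Proposition 1. ∎
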